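\documentclass[onecolumn]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Short Proof that Minimal Evacuation Times Determine the Stability Region for I.I.D.\ Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Georgiadis, Paschos, Libman and Tassiulas showed that, for i.i.d.\ arrivals and under general assumptions on a packet processing system and its policies, the stability region is the set of rates at which the minimal evacuation time grows with slope at most one. We give a short, self-contained proof under the same assumptions. One recursive inequality for the probabilities of starting a batch replaces the ergodic theory of Markov chains and the theory of regenerative processes. We also rederive the equality of the capacity and stability regions for their model of the broadcast erasure channel with feedback.
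\end{abstract}

\section{Introduction}

This paper concerns a slotted system with $n$ inputs and finitely many states, operated by a policy from a given class. Place a vector $\bk$ of packets at the inputs and admit no others. Let $\bar T^*(\bk)$ be the least expected time needed to empty the system from the worst initial state. The main theorem of Georgiadis, Paschos, Libman and Tassiulas \cite{GPLT} says that, under the assumptions recalled in Section~\ref{sec:model}, the limit $\hat T(\bl)=\lim_{t\to\infty}\bar T^*(\lceil t\bl\rceil)/t$ exists and the stability region for i.i.d.\ arrivals is
\begin{equation}
\mathcal R=\{\bl\ge\bz:\ \hat T(\bl)\le1\}.\label{eq:main}
\end{equation}
The condition $\hat T(\bl)\le1$ is necessary for general arrivals of rate $\bl$. For i.i.d.\ arrivals with $\hat T(\bl)<1$, stability is attained by a policy that works in \emph{epochs}, each of which evacuates the packets that arrived during the previous one. These are Theorems 6, 9 and 15 of \cite{GPLT}. We prove all three, for the same policy and with no added hypothesis.

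The difficult part is sufficiency. A drift inequality controls the system at the start of the $m$th epoch, but stability concerns a fixed time $t$, which is more likely to fall in a long epoch. Only first moments are assumed, and the chain of epochs may be reducible or periodic. The proof in \cite{GPLT} separates essential from inessential classes, passes to an aperiodic skeleton, invokes a geometric ergodicity theorem, and applies two limit theorems for regenerative processes. We use instead a single quantity,
\[
w(x)=\sup_{t\ge0}\PP\{\text{an epoch starts at time $t$ with batch and state }x\}.
\]
Apart from an initial term, it satisfies $w\le wP$, where $P$ is the transition matrix of the epochs. Since also $w\le1$, the drift inequality shows that $w$ is summable against the mean epoch length. Stability then follows by dominated convergence. We also shorten the construction of $\hat T$: proving the Lipschitz bound first reduces the multidimensional argument of \cite[Appendix A]{GPLT} to Fekete's argument in one variable \cite{Fekete}. The only outside results used are the law of large numbers and the monotone and dominated convergence theorems.

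Several ingredients are taken from \cite{GPLT} and proved again here: subadditivity by concatenating policies, the simulation of a stable policy in the necessity proof, and the drift of the epoch-based policy. The idea of reading stability from the time needed to clear a large batch appears earlier in the saturation rule of Baccelli and Foss \cite{BF}.

Drift criteria go back to Foster \cite{Foster}. Y\"uksel and Meyn \cite{YM} treat drift at random times. Their Theorem 2.1 assumes irreducibility and aperiodicity, and their Theorem 2.2, which does not, concerns invariant measures and not the laws at fixed times. The closest classical relative of our argument is the last-exit decomposition (see \cite[Ch.~13]{MT}), which splits a path at its last visit to a recurrent state or set. We split it at the start of the current epoch, so that no recurrence has to be established. We have not seen $w$ used in this way, and know of no proof of \eqref{eq:main} besides that of \cite{GPLT}.

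As for capacity, its equality with the stability region was shown for networks without feedback in \cite{YHE}, and for the broadcast erasure channel with feedback and observable idle slots in \cite{GPLT}. Section~\ref{sec:bec} recovers the latter result, following the reductions of \cite{GPLT}.

\subsection{Preliminaries}

Bold letters denote nonnegative $n$-vectors, and $\bk,\bmm$ have integer entries. Inequalities and ceilings are taken by coordinates, $\be_i$ is the $i$th unit vector, and $|\cdot|$ is the $\ell_1$ norm. We use the law of large numbers in its $L^1$ form: the averages of i.i.d.\ integrable vectors converge in $L^1$ to their mean.

\section{The System and its Admissible Policies}\label{sec:model}

The model is that of \cite{GPLT}. Slot $t=0,1,\dots$ is the interval $[t,t+1)$. At time $t$ a vector $\bA(t)$ of packets joins the input queues, and we put $\tilde{\bA}(t)=\bA(0)+\dots+\bA(t)$. Packets may carry marks, such as service times, and may pass through internal queues. They depart at the ends of slots. The system has a finite set $\mathcal S$ of states. In each slot a policy from a class $\Pi$ selects a control allowed in the current state, and an action that says how packets are handled. The slot then produces a random outcome and a new state. Arrivals are exogenous: they are independent of the marks and of the randomness that drives the system.

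For $\bk\ne\bz$, let $\bar T_s^\pi(\bk)$ be the expected time that $\pi$ takes to empty the system, starting in state $s$ with $\bk$ packets at the inputs and no later arrivals. An empty batch takes one idle slot, so $\bar T_s^\pi(\bz)=1$. Set
\[
\bar T_s^*(\bk)=\inf_{\pi\in\Pi}\bar T_s^\pi(\bk),\qquad
\bar T^*(\bk)=\max_{s\in\mathcal S}\bar T_s^*(\bk).
\]
The function $\bar T^*$ is the \emph{critical evacuation time function}. The following hypotheses, labelled as in \cite{GPLT}, are in force throughout.

\textbf{Features of Admissible Policies}
\begin{enumerate}
\renewcommand{\theenumi}{F\arabic{enumi}}
\item A policy may use the whole past of the system.
\item Whenever the internal queues are empty, a policy may start afresh from the current state and input contents.
\item A policy may set aside any of the packets at the inputs and act as it could in their absence.
\end{enumerate}

\textbf{Statistical Assumptions}
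\begin{enumerate}
\renewcommand{\theenumi}{SA\arabic{enumi}}
\item Every $\bar T_s^*(\bk)$ is finite.
\item Policies may depend on the statistics of the system and the arrivals.
\item Marks are independent, with one distribution for each input.
\item Given the past, the law of a slot's outcome and of the next state depends only on the current state and control.
\item There are constants $C_0,C_1\ge0$ such that, whenever the system holds $q$ packets, in whatever queues, some policy removes them in expected time at most $C_1q+C_0$.
\item There is a constant $D_0$ with $\bar T_s^*(\bk)\le\bar T_s^*(\bk+\be_i)+D_0$ for all $\bk,s,i$.
\end{enumerate}

Thus, whenever the internal queues are empty, F1--F3 allow us to run any evacuation policy on a batch of packets that have so far been set aside. By SA3 and SA4, this run has the law of a run begun at time $0$ with the same batch size and state.

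\section{Growth of the Critical Evacuation Time Function}

\begin{lem}\label{lem:sub}
Let $D=\max\{D_0,\bar T^*(\be_1),\dots,\bar T^*(\be_n)\}$. For all $\bk,\bmm$,
\[
\bar T^*(\bk+\bmm)\le\bar T^*(\bk)+\bar T^*(\bmm),\qquad
|\bar T^*(\bk)-\bar T^*(\bmm)|\le D|\bk-\bmm|.
\]
\end{lem}
\begin{IEEEproof}
The first inequality is trivial if $\bk$ or $\bmm$ is zero. Otherwise let $\epsilon>0$. From any state, set $\bmm$ packets aside and evacuate the other $\bk$ in expected time at most $\bar T^*(\bk)+\epsilon$. From the state reached, evacuate the rest in expected time at most $\bar T^*(\bmm)+\epsilon$. Now let $\epsilon\to0$.

By this and SA6, $-D_0\le\bar T^*(\bk+\be_i)-\bar T^*(\bk)\le\bar T^*(\be_i)$. Summing along a shortest lattice path from $\bk$ to $\bmm$ gives the second inequality.
\end{IEEEproof}

For real vectors put $\bar T^*(\br)=\bar T^*(\lceil\br\rceil)$.

\begin{thm}\label{thm:limit}
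The limit $\hat T(\br)=\lim_{t\to\infty}\bar T^*(t\br)/t$ exists and is finite for every $\br\ge\bz$. The function $\hat T$ is positively homogeneous, convex and $D$-Lipschitz. For each $\bl\ge\bz$ there is a function $\gamma(t)\to0$ such that
\begin{equation}
\left|\frac{\bar T^*(t\br)}{t}-\hat T(\bl)\right|\le D|\br-\bl|+\gamma(t)\qquad\text{for all }\br\ge\bz,\ t>0.\label{eq:key}
\end{equation}
In particular, $\bar T^*(t\br_t)/t\to\hat T(\bl)$ whenever $\br_t\to\bl$.
\end{thm}

Appendix~\ref{app:limit} contains the proof.

\section{Stability - Necessity}

The arrivals have \emph{rate} $\bl$ if $\tilde{\bA}(t)/t\to\bl$ in probability. This is implied by the ergodicity conditions of \cite{GPLT}. Let $Q_s^\pi(t)$ be the number of packets in the system at time $t$, under policy $\pi$ and from initial state $s$.

\begin{defn}\label{def:stab}
\textbf{\emph{Stability.}} A policy $\pi$ is stable if, for every $s\in\mathcal S$,
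\[
\lim_{q\to\infty}\limsup_{t\to\infty}\PP\{Q_s^\pi(t)>q\}=0.
\]
Given an arrival law for each rate, the stability region $\mathcal R$ is the closure of the set of rates at which some policy in $\Pi$ is stable.
\end{defn}

\begin{thm}\label{thm:nec}
If the arrivals have rate $\bl$ and some $\pi\in\Pi$ is stable, then $\hat T(\bl)\le1$. Hence, by continuity, $\hat T\le1$ on $\mathcal R$.
\end{thm}
\begin{IEEEproof}
Fix $t\ge1$, a state $s$, and a possible value $(\ba_0,\dots,\ba_t)$ of $\mathcal A_t=(\bA(0),\dots,\bA(t))$. Evacuate $\ba_0+\dots+\ba_t$ packets as follows. Set them all aside, hand $\ba_u$ of them to $\pi$ at each time $u\le t$, and at time $t$ switch to the policy of SA5. The number of packets left at the switch has the law of $Q_s^\pi(t)$ given $\mathcal A_t=(\ba_0,\dots,\ba_t)$. Bounding the maximum over $s$ by a sum, we obtain
\begin{equation}
\frac{\bar T^*(\tilde{\bA}(t))}{t}\le1+\frac{C_0}{t}+C_1Y_t,\qquad
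Y_t=\sum_{s\in\mathcal S}\E\left[\left.\frac{Q_s^\pi(t)}{t}\,\right|\mathcal A_t\right].\label{eq:nec}
\end{equation}
By \eqref{eq:key}, the left side tends to $\hat T(\bl)$ in probability. It remains to show that $Y_t\to0$ in probability.

The event $G_t=\{|\tilde{\bA}(t)|\le(|\bl|+1)t\}$ is determined by $\mathcal A_t$, and $\PP(G_t)\to1$. The variables $1_{G_t}Q_s^\pi(t)/t$ are bounded by $|\bl|+1$ and, by stability, tend to $0$ in probability. So $\E[1_{G_t}Y_t]\to0$, and the claim follows.
\end{IEEEproof}

\section{Epoch-Based Policy - Sufficiency}

In this section $\bA(1),\bA(2),\dots$ are i.i.d.\ with finite mean $\bl$. The coordinates of $\bA(t)$ may be dependent, and $\bA(0)$ is an arbitrary finite random vector. Write $\bK_j=\bA(1)+\dots+\bA(j)$.

\begin{defn}\label{def:epoch}
\textbf{\emph{Epoch-Based Policy}} \cite{GPLT}. Fix $\epsilon>0$ and choose evacuation policies $\pi_{\bk,s}$ with
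\begin{equation}
\bar T_s^{\pi_{\bk,s}}(\bk)\le\bar T_s^*(\bk)+\epsilon\qquad\text{for all }\bk,s.\label{eq:eps}
\end{equation}
The first epoch starts at time $0$. An epoch that starts in state $s$ with $\bk$ packets present has \emph{label} $x=(\bk,s)$. It runs $\pi_{\bk,s}$ on these packets and sets later arrivals aside. The next epoch starts when the $\bk$ packets have left, or after one slot if $\bk=\bz$.
\end{defn}

Let $\PP_x$ and $\E_x$ refer to the system whose first epoch has label $x$. Let $T$ be the length of that epoch and $X'$ the label of the next. The policy has two properties.
\begin{enumerate}
\renewcommand{\theenumi}{E\arabic{enumi}}
\item Under $\PP_x$, the length $T$ is at least $1$ and is independent of $\bA(1),\bA(2),\dots$. The batch in $X'$ is $\bK_T$.
\item Given that an epoch with label $x$ starts at a fixed time $u$, the system from time $u$ on has law $\PP_x$.
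\end{enumerate}
Property E1 holds because an epoch ignores new arrivals. Property E2 holds by SA3, SA4 and the i.i.d.\ assumption, because the conditioning event involves neither the arrivals after $u$ nor the marks of the new batch.

\begin{thm}\label{thm:suf}
If the arrivals are i.i.d.\ with $\hat T(\bl)<1$, then the epoch-based policy $\pi$ is stable. In fact, for every $s$,
\[
\lim_{q\to\infty}\ \sup_{t\ge0}\ \PP\{Q_s^\pi(t)>q\}=0.
\]
This remains true if \eqref{eq:eps} is weakened as follows: for each $\eta>0$ there is a constant $c\ge0$ with
\begin{equation}
\E_{(\bk,s)}[T]\le\bar T^*(\bk)+\eta|\bk|+c\qquad\text{for all }\bk,s.\label{eq:weak}
\end{equation}
\end{thm}

Appendix~\ref{app:suf} contains the proof. By homogeneity and continuity, the strictly positive vectors with $\hat T<1$ are dense in $\{\hat T\le1\}$. Theorems~\ref{thm:nec} and~\ref{thm:suf} therefore give \eqref{eq:main}.

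\textbf{Remarks}
\begin{enumerate}
\item\label{rem:Q} Of the policy, the proof uses only E1, E2 and \eqref{eq:weak}. Of the queue size, it uses only that it is finite at each time and restarts with the system as in E2.
\item Any $\epsilon>0$ will do, so the policy need not depend on $\bl$.
\item Stability of this policy for all stationary ergodic arrivals with $\hat T(\bl)<1$ is conjectured in \cite{GPLT}. Property E2 can fail for such arrivals, and we do not address the conjecture.
\end{enumerate}

\section{Application: The Broadcast Erasure Channel with Feedback}\label{sec:bec}

In each slot a transmitter either broadcasts an $L$-bit packet to $n$ receivers or stays idle. A packet is erased at a random set of receivers. These sets are i.i.d.\ over slots and independent of the data. Feedback tells the transmitter what each receiver observed. As in \cite{GPLT}, every receiver can tell an idle slot from an erasure. So the choice between idle and busy conveys one bit per slot to all receivers without error; we call this \emph{signalling}. Packet contents are independent and uniform.

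\subsection*{Capacity and Stability Regions}

A rate $\br$ is achievable if there are feedback codes of length $l$ that carry $\lceil lr_i\rceil$ packets to each receiver $i$ with error probability $q_l^e\to0$. The capacity region $\mathcal C$ is the closure of the set of achievable rates.

With i.i.d.\ arrivals, a policy consists of a causal encoder and of decoders that recover packets, identified by their order of arrival, with zero error. Let $Q_D(t)$ count the packets that have arrived and are not yet decoded. Let $Q_B(t)\ge Q_D(t)$ also count everything kept for later encoding or decoding: decoded packets, feedback (one item per slot) and received packets (at most $n$ per slot). Definition~\ref{def:stab} gives corresponding stability regions $\mathcal S_B\subseteq\mathcal S_D$.

\subsection*{Equality of the Regions}

As in \cite{GPLT}, an evacuation policy for this channel is a zero-error scheme for a batch size $\bk$ known to everyone, whose end is recognized by all receivers. Such schemes can be concatenated, signalling delivers a batch in $L|\bk|$ slots, and padding with dummy packets gives SA6 with $D_0=0$. (Dummy contents may be drawn uniformly, or fixed at their most favorable values.) Hence Lemma~\ref{lem:sub} and Theorem~\ref{thm:limit} hold. In this section $\mathcal R$ denotes the set $\{\hat T\le1\}$.

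\begin{lem}\label{lem:cap}
$\mathcal C=\mathcal R$.
\end{lem}
\begin{IEEEproof}
Let $\br$ be achievable. After running the code of length $l$, the transmitter knows from the feedback whether all receivers decoded correctly. It signals this bit and, in case of error, signals the entire message. Thus $\bar T^*(l\br)\le l+1+q_l^eL\,|\lceil l\br\rceil|$, and $\hat T(\br)\le1$.

Conversely, let $\hat T(\br)<1$. Choose an integer $l_0$ and an evacuation policy for $\lceil l_0\br\rceil$ with mean duration $\mu<l_0$. To send $\lceil l\br\rceil$ packets, pad them to $\lceil l/l_0\rceil$ such batches, evacuate these in turn, and stop after $l$ slots. The durations are i.i.d., so their sum divided by $l$ tends in probability to $\mu/l_0<1$. Hence $q_l^e\to0$. Taking closures completes the proof.
\end{IEEEproof}

\begin{thm}
For this channel with i.i.d.\ arrivals, $\mathcal C=\mathcal R=\mathcal S_B=\mathcal S_D$.
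\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:cap}, it suffices to show $\mathcal S_D\subseteq\mathcal R\subseteq\mathcal S_B$.

For the first inclusion, repeat the proof of Theorem~\ref{thm:nec}. The time $t$ and the vectors $\ba_u$ are fixed in advance, so the receivers know them. In place of the policy of SA5, do the following for $i=1,\dots,n$: signal the undecoded packets of receiver $i$ in order, each preceded by a $1$, and then signal a $0$. This takes $(L+1)Q_D(t)+n$ slots, and everyone recognizes its end. So \eqref{eq:nec} holds for $Q_D$, with $C_1=L+1$ and $C_0=n$.

For the second, use the epoch-based policy, and open each epoch by signalling $\bk$ in a prefix-free code of $O(\log(2+|\bk|))$ bits. Then E1, E2 and \eqref{eq:weak} hold. At the end of an epoch, everything stored except the new arrivals is discarded. So $Q_B$ is finite and restarts with the system, and Theorem~\ref{thm:suf} applies to it by Remark~\ref{rem:Q}.
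\end{IEEEproof}

\appendices

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

Rounding up moves each coordinate by less than $1$, and $\lceil\br\rceil+\lceil\br'\rceil-\lceil\br+\br'\rceil\in\{0,1\}^n$. Lemma~\ref{lem:sub} therefore gives
\begin{align}
|\bar T^*(\br)-\bar T^*(\br')|&\le D|\br-\br'|+nD,\label{eq:lip}\\
\bar T^*(\br+\br')&\le\bar T^*(\br)+\bar T^*(\br')+nD.\label{eq:sub}
\end{align}
So $g(t)=\bar T^*(t\br)+nD$ is nonnegative, locally bounded and subadditive on $[0,\infty)$. For any $u>0$ we have $g(t)\le(t/u)g(u)+\sup_{[0,u]}g$, whence
\[
\limsup_{t\to\infty}\frac{g(t)}{t}\le\inf_{u>0}\frac{g(u)}{u}\le\liminf_{t\to\infty}\frac{g(t)}{t}.
\]
Thus $\hat T(\br)$ exists and is finite. Rescaling $t$ gives homogeneity. Apply \eqref{eq:lip} and \eqref{eq:sub} to $t\br$ and $t\br'$, divide by $t$, and let $t\to\infty$. This shows that $\hat T$ is $D$-Lipschitz and subadditive, and so, being homogeneous, convex. Finally, \eqref{eq:lip} gives \eqref{eq:key} with $\gamma(t)=nD/t+|\bar T^*(t\bl)/t-\hat T(\bl)|$.\hfill$\blacksquare$

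\section{Proof of Theorem \ref{thm:suf}}\label{app:suf}

Since \eqref{eq:eps} implies \eqref{eq:weak}, we assume only \eqref{eq:weak}. Write $Q(t)$ for the queue size and $P(x,y)=\PP_x\{X'=y\}$. Suppose first that the initial label $x_0$ is deterministic.

\emph{Step 1: Drift.} Choose $\eta,\delta>0$ with $\hat T(\bl)+\eta|\bl|<1-2\delta$. For $x=(\bk,s)$, let $V(x)=V(\bk)$ be the right side of \eqref{eq:weak}, so that $\E_x[T]\le V(x)$. By \eqref{eq:key} with $t=j$ and $\br=\bK_j/j$, and the law of large numbers, $\E[V(\bK_j)]$ is finite and $\E[V(\bK_j)]/j\to\hat T(\bl)+\eta|\bl|$. Hence there is a constant $U\ge0$ with $\E[V(\bK_j)]\le(1-2\delta)j+U$ for all $j\ge1$. Conditioning on $T$ and using E1, we get
\begin{equation}
\sum_yP(x,y)V(y)\le(1-2\delta)V(x)+U\le(1-\delta)V(x)+U\,1_{\{V(x)\le U/\delta\}}.\label{eq:drift}
\end{equation}
The number $N$ of labels with $V(x)\le U/\delta$ is finite, because $V(\bk)\ge\eta|\bk|$ and $\mathcal S$ is finite.

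\emph{Step 2: One bound for all starting times.} Define
\[
p_t(x)=\PP_{x_0}\{\text{an epoch with label $x$ starts at time $t$}\},\qquad
w_t(x)=\max_{0\le u\le t}p_u(x)\le1.
\]
Let $1\le u\le t+1$. An epoch that starts at time $u$ follows one that started at a time $u-j\le t$. By E2,
\[
p_u(y)=\sum_x\sum_{j=1}^{u}p_{u-j}(x)\,\PP_x\{T=j,\ X'=y\}\le\sum_xw_t(x)P(x,y).
\]
Taking the maximum over $u$, and allowing for $u=0$, gives
\[
w_{t+1}(y)\le1_{\{y=x_0\}}+\sum_xw_t(x)P(x,y).
\]
Multiply by $V(y)$ and sum over $y$. By \eqref{eq:drift} and $w_t\le1$, the sums $W_t=\sum_xw_t(x)V(x)$ satisfy
\[
W_{t+1}\le V(x_0)+(1-\delta)W_t+UN,\qquad W_0=V(x_0).
\]
By induction, $W_t\le(V(x_0)+UN)/\delta$ for all $t$. Now $w_t(x)$ increases to $w(x)=\sup_up_u(x)$, so by monotone convergence
\begin{equation}
\sum_xw(x)\,\E_x[T]\le\sum_xw(x)V(x)<\infty.\label{eq:sum}
\end{equation}

\emph{Step 3: Stability.} Time $t$ lies in exactly one epoch. Summing over its label $x$ and its starting time $t-j$, and using E2 again,
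\begin{align*}
\PP_{x_0}\{Q(t)>q\}&=\sum_x\sum_{j=0}^{t}p_{t-j}(x)\,\PP_x\{T>j,\ Q(j)>q\}\\
&\le\sum_x\sum_{j=0}^{\infty}w(x)\,\PP_x\{T>j,\ Q(j)>q\}.
\end{align*}
The last series does not depend on $t$. Each of its terms tends to $0$ as $q\to\infty$, since $Q(j)$ is finite. The terms are dominated by $w(x)\PP_x\{T>j\}$, whose sum over $x$ and $j$ is finite by \eqref{eq:sum}. By dominated convergence, $\sup_t\PP_{x_0}\{Q(t)>q\}\to0$.

Finally, let $\bA(0)$ be random. On the event $\{\bA(0)=\bk\}$, the system coincides with the one started from $(\bk,s)$ and fed the same later arrivals. So for every $M$,
\[
\PP\{Q_s^\pi(t)>q\}\le\PP\{|\bA(0)|>M\}+\sum_{|\bk|\le M}\PP_{(\bk,s)}\{Q(t)>q\}.
\]
Take the supremum over $t$, let $q\to\infty$, and then let $M\to\infty$.\hfill$\blacksquare$

\end{document}
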